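# Trapping and Collapse of Minimum-Energy Continuous-Thrust Extremals in a Central Gravitational Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The extremals of the minimum-energy continuous-thrust problem about a point mass, with unbounded control, conserve an energy-type scalar $\Phi_4$ and an angular-momentum-type vector $\boldsymbol\Phi$. This paper asks whether these quantities restrict the motion as their Keplerian namesakes do. A thrusting extremal that remains bounded for all future time is shown to have $\Phi_4<0$. Conversely, every level set with $\Phi_4<0$ contains a set of positive measure of extremals that are bounded and collision-free for all time, although they pass arbitrarily close to the center. No value of $\boldsymbol\Phi$ prevents a fall: every level set contains an open set of extremals that spiral into the center at a finite time $t_*$, with semimajor axis asymptotically proportional to $(t_*-t)^4$. For small thrust that is periodic to first order along an initial ellipse, an explicit threshold on $\Phi_4$ separates trapping from falling, up to a set of data whose measure tends to zero. The results concern solutions of the first-order optimality conditions; minimality over long intervals is not claimed.

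## 1 Introduction

Conserved quantities have long been used in celestial mechanics to predict a motion without computing it. A Keplerian orbit is bounded exactly when its energy is negative, and it can reach the attracting center only when its angular momentum vanishes. Lagrange and Jacobi carried part of the first statement over to several bodies by a convexity argument. Kolmogorov–Arnold–Moser (KAM) theory later supplied bounded motions of positive measure [1].

The conserved quantities of an optimally steered spacecraft were studied in the 1960s. When the cost is $\frac12\int u^2dt$, the control is unbounded and the gravitational parameter is one, the necessary conditions for optimality are

$$
\ddot{\mathbf r}=-\frac{\mathbf r}{r^3}+\mathbf u,\qquad 
\ddot{\mathbf u}=-\frac{\mathbf u}{r^3}+\frac{3(\mathbf r\cdot\mathbf u)\,\mathbf r}{r^5}. \tag{1}
$$

Integrals of this system in costate variables go back to Pines [2] and to Edelbaum and Pines [3]. Most further analytical knowledge comes from averaging. The averaged transfer problem was treated by Edelbaum [4] and by Marec and Vinh [5], and Bonnard and Caillau [6] developed its Riemannian geometry in the coplanar case. For thrust of size $\varepsilon$, however, first-order averaging describes a true solution only over $O(1/\varepsilon)$ revolutions. For the related minimum-time problem, the unaveraged flow is known not to be meromorphically integrable [7].

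Negrete and Abdelkhalik [8] recently applied Noether's theorem to a generalized Lagrangian for Eq. (1). With $\mathbf v=\dot{\mathbf r}$, their four conserved quantities are

$$
\boldsymbol\Phi=\mathbf r\times\dot{\mathbf u}-\mathbf v\times\mathbf u,\qquad 
\Phi_4=\mathbf v\cdot\dot{\mathbf u}+\frac{\mathbf r\cdot\mathbf u}{r^3}-\frac12u^2 . \tag{2}
$$

They describe these as being of angular momentum type and of energy type, after the symmetries that produce them. The names suggest a question. *For which values of $(\boldsymbol\Phi,\Phi_4)$ can a thrusting solution remain bounded forever, and for which values can it fall into the center?*

This paper answers both parts for the unaveraged three-dimensional system. Bounded thrusting solutions exist exactly on the levels with $\Phi_4<0$, and they have positive measure on each such level. An open set of falling solutions exists on every level. We know of no earlier result that determines either set of values.

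Several of the tools are borrowed. The regularizing variables are Moser's [9], and the angle variables adapt Deprit's reduction of the nodes [10]. The necessity proof uses Levine's concavity method [11]. Invariant tori that meet a regularized collision set were found in the three body problem by Chenciner and Llibre [12], Féjoz [13] and Zhao [14]. The averaged Hamiltonian is classical [4, 5] and is rederived in the Appendix in the form needed here.

Section 2 collects the background, and Section 3 regularizes the Hamiltonian. Section 4 proves the four theorems. Section 5 checks the cost law on a closed-form solution.

## 2 Background

### 2.1 Extremals and Their Identities

An *extremal* is a solution of Eq. (1) with $r>0$. It is *thrusting* if $\mathbf u\not\equiv0$, in which case $\mathbf u$ vanishes only at isolated instants. It is *trapped* if it exists for all $t\in\mathbb R$ and $\sup r<\infty$. A *level set* consists of the initial conditions with given values of $\boldsymbol\Phi$ and $\Phi_4$. Measure on a level set means eight-dimensional volume on its regular part. The letters $c$ and $C$ denote positive constants that may change between occurrences.

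With momenta $\mathbf p_r=-\dot{\mathbf u}$ and $\mathbf p_v=\mathbf u$ conjugate to $\mathbf r$ and $\mathbf v$, Eq. (1) has Hamiltonian and rotational momentum

$$
H=\mathbf p_r\cdot\mathbf v-\frac{\mathbf p_v\cdot\mathbf r}{r^3}+\frac12|\mathbf p_v|^2=-\Phi_4,\qquad
\mathbf M=\mathbf r\times\mathbf p_r+\mathbf v\times\mathbf p_v=-\boldsymbol\Phi . \tag{3}
$$

If $(\mathbf r,\mathbf u)$ is an extremal, so is $(s^2\mathbf r(t/s^3),\,s^{-4}\mathbf u(t/s^3))$ for every $s>0$. This scaling acts by

$$
(\boldsymbol\Phi,\Phi_4)\mapsto(s^{-5}\boldsymbol\Phi,\;s^{-8}\Phi_4). \tag{4}
$$

Let $E=v^2/2-1/r$, so that $\dot E=\mathbf u\cdot\mathbf v$, and put $Y=2\mathbf r\cdot\mathbf u-E$. Differentiation gives

$$
\dot Y=2\mathbf r\cdot\dot{\mathbf u}+\mathbf v\cdot\mathbf u,\qquad \ddot Y=3\Phi_4+\tfrac52u^2, \tag{5}
$$

$$
\frac{d^2}{dt^2}\frac{r^2}{2}=\frac{v^2}{2}-Y+3\mathbf r\cdot\mathbf u=\frac1r-2Y+5\mathbf r\cdot\mathbf u . \tag{6}
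$$

Equation (5) is the differential form of the classical integral associated with scaling [2, 3].

### 2.2 Averaging and the KAM Theorem

Suppose that the Hamiltonian $P$ has a $2\pi$-periodic flow. Let $\bar F$ be the average of a smooth function $F$ along that flow, and let $X_{\bar F}$ be its Hamiltonian vector field. Variation of constants shows that the time-$2\pi$ map of $P+\varepsilon F$ is

$$
\mathrm{id}+2\pi\varepsilon X_{\bar F}+O(\varepsilon^2), \tag{7}
$$

uniformly on compact sets. Its $\lfloor\tau/2\pi\varepsilon\rfloor$-th iterate therefore converges to the time-$\tau$ map of $\bar F$.

Formula (7) also holds for a Hamiltonian $\varepsilon F$ that is $2\pi$-periodic in time, with $\bar F$ the time average. If $F$ is holomorphic and bounded on a complex domain, Cauchy's estimates give the formula on a smaller domain. The constant then depends only on the bound and the two domains.

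We use the following standard result [15, Section 6.3], [16].

**KAM theorem for mappings.** *Let $T_0(\xi,\vartheta)=(\xi,\vartheta+\beta+S\xi)$, where $\beta$ is real and $S$ is a real invertible symmetric matrix. Fix a complex neighborhood of $[-1,1]^n\times\mathbb T^n$ and a number $\delta>0$. Every real analytic exact symplectic map sufficiently close to $T_0$ on that neighborhood has invariant tori that cover $[-1,1]^n\times\mathbb T^n$ except for measure at most $\delta$. Each torus is a continuous graph $\xi=\xi(\vartheta)$ of oscillation at most $\delta$, on which the map is conjugate to a translation with dense orbits.*

By compactness, the required closeness is uniform in $\beta\in\mathbb T^n$ and over compact sets of invertible matrices $S$.

## 3 Regularized Hamiltonian

### 3.1 Moser's Variables

On the region $E<0$, put $\rho=\sqrt{-2E}$ and $\lambda=\log\rho$. The semimajor axis is $\rho^{-2}$. Define two vectors of $\mathbb R^4$ by

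$$
x=(x_0,\mathbf x)=(1-\rho^2r,\ \rho r\mathbf v),\qquad 
y=(y_0,\mathbf y)=\Big(-\rho\,\mathbf r\cdot\mathbf v,\ (\mathbf r\cdot\mathbf v)\mathbf v-\frac{\mathbf r}{r}\Big).
$$

They are orthonormal. Let $V$ be the compact five-dimensional manifold of orthonormal pairs, and write $\kappa=1-x_0=\rho^2r$. The region $E<0$ is identified with the part $\kappa>0$ of $\mathbb R\times V$, the inverse map being

$$
\mathbf r=-\rho^{-2}(\kappa\mathbf y+y_0\mathbf x),\qquad \mathbf v=\rho\,\mathbf x/\kappa . \tag{8}
$$

The set $\kappa=0$ represents collisions. In the time $\sigma$ defined by

$$
dt=\rho^{-3}\kappa\,d\sigma, \tag{9}
$$

uncontrolled motion becomes $x'=y$, $y'=-x$. Let $P$ be the pairing of the costate with this vector field. The flow of $P$ is $2\pi$-periodic. By Eqs. (8) and (5), the momentum conjugate to $\lambda$ is

$$
D=-2\mathbf r\cdot\mathbf p_r+\mathbf v\cdot\mathbf p_v=\dot Y. \tag{10}
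$$

To transform the control term, take the variation $\delta\mathbf r=0$, $\delta\mathbf v=\rho\boldsymbol\omega$. It produces $\delta\lambda=-\mathbf x\cdot\boldsymbol\omega/\kappa$ and

$$
\begin{aligned}
\delta x_0&=2\mathbf x\cdot\boldsymbol\omega, &\delta\mathbf x&=\mathbf x\,\delta\lambda+\kappa\boldsymbol\omega,\\
\delta y_0&=y_0\,\delta\lambda+(\kappa\mathbf y+y_0\mathbf x)\cdot\boldsymbol\omega,\quad &\delta\mathbf y&=y_0\mathbf x\,\delta\lambda-(\mathbf y\cdot\boldsymbol\omega)\mathbf x-y_0\boldsymbol\omega .
\end{aligned}
$$

Hence $\rho\mathbf u=b_0\mathbf x/\kappa+\mathbf b$, where $b_0$ and $\mathbf b$ are linear in the new momenta and polynomial in $x,y$. Since $|\mathbf x|^2=\kappa(1+x_0)$,

$$
Q:=\kappa\rho^2u^2=(1+x_0)b_0^2+2b_0\,\mathbf x\cdot\mathbf b+\kappa|\mathbf b|^2 .
$$

Thus $Q$ is a quadratic form in the momenta that is independent of $\lambda$ and analytic across $\kappa=0$. Its coefficient of $D^2$ is $1+x_0$.

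In the time $\sigma$, the extremals with $H=h$ follow the zero level of the analytic Hamiltonian

$$
\rho^{-3}\kappa\,(H-h)=P+F_h,\qquad F_h=\tfrac12\rho^{-5}Q-h\rho^{-3}\kappa . \tag{11}
$$

If instead $H=\varepsilon^2h$ and all momenta are divided by $\varepsilon$, they follow the zero level of

$$
P+\varepsilon F_h . \tag{12}
$$

### 3.2 Hidden Rotations and the Average

Regard $x$ and $y$ as quaternions. The unit vectors

$$
\mathbf n_1=y\bar x=-\mathbf e+\rho\,\mathbf r\times\mathbf v,\qquad \mathbf n_2=\bar xy=-\mathbf e-\rho\,\mathbf r\times\mathbf v \tag{13}
$$

label the uncontrolled orbits in $V$. Here $\mathbf e$ is the eccentricity vector.

The rotations of $\mathbb R^4$ act transitively on $V$, with generators
$$\delta x=\tfrac12(\boldsymbol\omega_1x-x\boldsymbol\omega_2),\qquad \delta y=\tfrac12(\boldsymbol\omega_1y-y\boldsymbol\omega_2).$$
Write the pairing of the costate with this generator as $\mathbf J_1\cdot\boldsymbol\omega_1+\mathbf J_2\cdot\boldsymbol\omega_2$.

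Spatial rotations correspond to $\boldsymbol\omega_1=\boldsymbol\omega_2$. The uncontrolled motion corresponds both to $(2\mathbf n_1,0)$ and to $(0,-2\mathbf n_2)$. Therefore

$$
\mathbf M=\mathbf J_1+\mathbf J_2,\qquad P=2\mathbf J_1\cdot\mathbf n_1=-2\mathbf J_2\cdot\mathbf n_2 . \tag{14}
$$

The pairs $\mathbf J=(\mathbf J_1,\mathbf J_2)$ that satisfy the last equality parametrize the cotangent space of $V$. The flow of $P$ preserves $\lambda$, $D$ and $\mathbf J$.

Put $j_i=|\mathbf J_i|$ and $m=|\mathbf M|$. The average of $\kappa$ is $1$, and the Appendix shows that

$$
\bar F_h=\tfrac12\rho^{-5}(D^2+\Gamma^2)-h\rho^{-3}. \tag{15}
$$

Here $\Gamma^2$ is a quadratic form in $\mathbf J$ whose coefficients are functions on $V$, and

$$
\Gamma^2=5(j_1^2+j_2^2)-2m^2\ \ge\ j_1^2+j_2^2\qquad\text{when }P=0. \tag{16}
$$

## 4 Trapping and Collapse of Continuous-Thrust Trajectories

### 4.1 The Sign of the Energy-Type Quantity

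**Theorem 1.** *If a thrusting extremal exists on $[0,\infty)$ and $\sup r<\infty$, then $\Phi_4<0$.*

No bound on $v$, $u$ or $1/r$ is assumed.

*Proof.* Suppose that $r\le r_{\max}$ and $\Phi_4\ge0$. By Eq. (5), $\dot Y$ is strictly increasing and $u^2\le\frac25\ddot Y$.

*Case 1: $\dot Y\geq0$ at some time.* Then $Y\to\infty$. Shift the time origin so that $Y(0)>0$ and $\dot Y(0)>0$, and define

$$
Z=\int_0^tY\ge ct^2,\qquad W=\int_0^tv^2,\qquad U=\int_0^tu^2\le\tfrac25\dot Y .
$$

For a positive increasing $C^1$ function $f$ on $[1,\infty)$, the set where $\dot f>f^{1.1}$ has finite measure, because $\int\dot f f^{-1.1}dt<\infty$. This is Borel's growth lemma. Outside a set of finite measure we therefore have

$$
Y\le Z^{1.1},\qquad \dot Y\le Y^{1.1},\qquad \ddot Y\le\dot Y^{1.1}.
$$

Let $t\to\infty$ outside that set. Then $u\le Y^{0.605}$, so $-E=(1+o(1))Y$. In particular $E<0$, which gives $|\mathbf r\cdot\mathbf v|\le\sqrt{2r_{\max}}$. Also,

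$$
\Big|\int_0^t\mathbf r\cdot\mathbf u\Big|\le r_{\max}\sqrt{tU}\le CZ^{0.855}.
$$

Integrating the first form of Eq. (6) now gives $W=(2+o(1))Z$. The Cauchy–Schwarz inequality applied to $\dot E=\mathbf u\cdot\mathbf v$ gives $(E(t)-E(0))^2\le UW$. Hence

$$
Y^2\le\big(\tfrac45+o(1)\big)Z\dot Y .
$$

It follows that $\frac{d}{dt}(Z/Y)=1-Z\dot Y/Y^2$ is at most $-\frac15$ for large $t$ outside the exceptional set. It is at most $1$ everywhere. Thus $Z/Y\to-\infty$, which is impossible.

*Case 2: $\dot Y<0$ for all $t\geq0$.* Equation (5) forces $\Phi_4=0$ and $\int_0^\infty u^2dt<\infty$. In particular $\int_0^tu=O(\sqrt t)$.

The function $Y$ decreases to a limit $Y_\infty\ge-\infty$. If $2Y_\infty<1/r_{\max}$, the second form of Eq. (6) makes $r$ unbounded. Hence $Y_\infty>0$ and $\dot Y\to0$. Integrating Eq. (5) twice gives

$$
\tfrac52\int_0^\infty t\,u^2\,dt=Y(0)-Y_\infty<\infty . \tag{17}
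$$

We show that the thrust cannot decay this quickly. Multiply both forms of Eq. (6) by translates of a fixed bump function and integrate by parts. This gives

$$
\int_n^{n+1}\Big(v^2+\frac1r\Big)dt\le C\qquad(n\geq1). \tag{18}
$$

The oscillation of $E$ on $[n,n+1]$ therefore tends to zero, while its mean there tends to $-Y_\infty$. So $E\to-Y_\infty<0$. For large $t$ the variables of Section 3 apply, $\lambda$ is bounded, and $\sigma=O(t)$ by Eqs. (9) and (18).

Put $|p|^2=D^2+|\mathbf J|^2$, which never vanishes on a thrusting extremal. The flow of $P$ preserves $|p|$, and $F_0$ is quadratic in the momenta. Hence $\big|d|p|/d\sigma\big|\le C|p|^2$, and so $|p|\ge c/t$ for large $t$.

By Eq. (18), there is $t_n\in[n,n+1]$ with $r(t_n)\ge1/C$. The bound on $\int v^2$ keeps $r\ge 1/(2C)$ on an interval of fixed length starting at $t_n$. On that interval $|\ddot{\mathbf u}|\le Cu$. The states at the times $t_n$ lie in a compact part of $\{E<0,\ r>0\}$, so the Sobolev inequality gives

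$$
\frac{c}{n^2}\le|p(t_n)|^2\le C\big(|\mathbf u(t_n)|^2+|\dot{\mathbf u}(t_n)|^2\big)\le C\int_n^{n+2}u^2dt .
$$

This contradicts Eq. (17). ∎

### 4.2 Action-Angle Variables

Fix $h>0$ and use the scaled momenta of Eq. (12). Rotate the axes so that $\mathbf M=m\mathbf k$, and write $R_1(\alpha)=\exp(\mathbf i\alpha/2)$ and $R_3(\alpha)=\exp(\mathbf k\alpha/2)$.

First let $m>0$, with $|j_1-j_2|<m<j_1+j_2$ and $|P|<2\min j_i$. Define angles in $(0,\pi)$ by

$$
\cos\theta_1=\frac{m^2+j_1^2-j_2^2}{2mj_1},\quad \cos\theta_2=\frac{m^2+j_2^2-j_1^2}{2mj_2},\quad 
\cos\chi_1=\frac{P}{2j_1},\quad\cos\chi_2=-\frac{P}{2j_2}. \tag{19}
$$

Set $x=A\bar B$ and $y=A\mathbf k\bar B$, where

$$
\begin{aligned}
A&=R_3(\psi)R_1(\theta_1)R_3(g_1)R_1(\chi_1)R_3(2\ell),\\ 
B&=R_3(\psi)R_1(-\theta_2)R_3(g_2)R_1(\chi_2).
\end{aligned}
$$

Let $\mathbf J_1/j_1$ and $\mathbf J_2/j_2$ be the images of $\mathbf k$ under the rotations given by the first two factors of $A$ and of $B$. Since $\mathbf n_1=A\mathbf k\bar A$ and $\mathbf n_2=B\mathbf k\bar B$, Eq. (14) holds. Every point with the given $\mathbf M,j_1,j_2,P$ arises in this way.

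The canonical one-form on $T^*V$ pulls back to $\mathbf J_1\cdot(2\,dA\,\bar A)+\mathbf J_2\cdot(2\,dB\,\bar B)$. The axis of each factor $R_1$ is perpendicular to the corresponding $\mathbf J_i$. The full one-form is therefore

$$
D\,d\lambda+j_1dg_1+j_2dg_2+P\,d\ell+m\,d\psi .
$$

When $m=0$, take instead

$$
A=R\,R_3(g)R_1(\chi)R_3(2\ell),\qquad B=R\,R_1(\chi),\qquad \mathbf J_1=-\mathbf J_2=jR\mathbf k\bar R,
$$

where $R$ is any unit quaternion and $\cos\chi=P/(2j)\in(-1,1)$. The one-form is then $D\,d\lambda+j\,dg+P\,d\ell$.

In both cases, the kernel of the resulting two-form consists of the directions of $\psi$ or $R$. These are spatial rotations, and they act freely on the image. The parametrizations are thus local diffeomorphisms into the nine-dimensional manifold $\mathbf M=m\mathbf k$. The Hamiltonian does not involve $\psi$ or $R$, and the remaining variables obey Hamilton's equations. The flow of $P$ is translation in $\ell$. The angles $g_i$ and $g$ are taken modulo $4\pi$.

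The level curves of Eq. (15) in the $(\lambda,D)$ plane are

$$
(D/\rho)^2=2h+2\bar F_h\,\rho^3-\Gamma^2/\rho^2 . \tag{20}
$$

For $\bar F_h<0$ and $\Gamma>0$, the right side is strictly concave in $\rho$ and tends to $-\infty$ at both ends, so the curves are closed. Their action $I=\frac1{2\pi}\oint D\,d\lambda$ ranges over $(0,\infty)$. We can write $\bar F_h=f(I,\Gamma)$, with $f$ analytic and $f_I>0$.

Take $\Gamma$ to be the function of $j_1,j_2,m$ in Eq. (16). The usual action-angle transformation replaces $(D,\lambda)$ by $(I,\vartheta_0)$ and shifts the angles $g_i$ by analytic functions periodic in $\vartheta_0$. Call the resulting canonical variables $(a,\vartheta)$, with all angles taken modulo $4\pi$. Here $a=(I,j_1,j_2)$ if $m>0$, and $a=(I,j)$ if $m=0$. On $P=0$, the average $\bar F_h$ depends only on $a$ and $m$.

It remains to check the twist condition. Equation (20) shows that $f$ is homogeneous of degree $-3$. With $\Delta=f_{II}f_{\Gamma\Gamma}-f_{I\Gamma}^2$, Euler's identities for $f_I$ and $f_\Gamma$ give

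$$
\frac{\partial}{\partial I}\frac{f_\Gamma}{f_I}=\frac{\Gamma\Delta}{4f_I^2}.
$$

On the other hand, differentiating the action integral between its turning points $\rho_\pm$ gives

$$
\frac{f_\Gamma}{f_I}=\frac1\pi\int_{\rho_-}^{\rho_+}\frac{\Gamma\,d\rho}{\rho^2\sqrt{2h+2f\rho^3-\Gamma^2/\rho^2}}>0 .
$$

The integral is the apsidal angle in a cubic central potential. As $I\to0$, the ratio tends to its value $1/\sqrt5$ for nearly circular orbits. As $I\to\infty$, we have $f\to0$, and Fatou's lemma gives a lower limit of at least $1/2$. The ratio is not constant, so $\Delta\not\equiv0$.

The Hessians of $f(I,\sqrt{10}\,j)$ and of $f\big(I,\sqrt{5(j_1^2+j_2^2)}\big)$ have determinants $10\Delta$ and $25f_\Gamma\Delta/\Gamma$. Two consequences follow.

**(T1)** Choose $I,j$ with $\Delta(I,\sqrt{10}\,j)\neq0$. The Hessian of $\bar F_h$ is invertible at $a=(I,j)$ when $m=0$. Its determinant at $a=(I,j,j)$ stays away from zero as $m\downarrow0$.

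**(T2)** For each fixed $m>0$, the Hessian is invertible for almost every $a$. Indeed, $\bar F_h$ is homogeneous in $(a,m)$, so (T1) gives invertibility at $s(I,j,j)$ for large $s$. The determinant is analytic on a connected domain.

### 4.3 Trapped Trajectories

Fixing $(\boldsymbol\Phi,\Phi_4)$ will force the scaled momentum $m$ to tend to zero with $\varepsilon$. The KAM step must therefore be uniform as the triangle in Eq. (19) becomes thin.

**Lemma.** *Fix $h,\gamma>0$. Suppose that $m=0$ or $\gamma\varepsilon^{1/4}\le m\le1/\gamma$. Let $a_*$ have components in $[\gamma,1/\gamma]$, and let the Hessian $S$ of $\bar F_h$ at $a_*$ satisfy $|\det S|\ge\gamma$. If $m>0$, assume also that $\sin\theta_1,\sin\theta_2\ge\gamma$ at $a_*$.*

*On the zero level of Eq. (12), consider the initial points $(a,\vartheta)$ with $\|a-a_*\|_\infty\le\varepsilon^{1/3}$ at a given value of $\ell$. All but a fraction $o(1)$ of them lie on tori invariant under an iterate of the period map, on which that iterate is conjugate to a translation with dense orbits. Their solutions satisfy $\|a-a_*\|_\infty\le2\varepsilon^{1/3}$ for all $\ell\in\mathbb R$. The $o(1)$ is uniform in $m$ and $a_*$ as $\varepsilon\to0$.*

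*Proof.* The function $F_h$ is analytic in $(a,\vartheta,P,\ell,m)$ and in $\theta_1,\theta_2$, when the last two are regarded as independent arguments. By Eq. (19), a complex change in $a$ of size $c\varepsilon^{1/4}$ changes $\cos\theta_i$ by $O(c)$. Thus, for a small $c$ depending only on $h$ and $\gamma$, the function $F_h$ is holomorphic and uniformly bounded on

$$
|a-a_*|<c\varepsilon^{1/4},\qquad|\operatorname{Im}\vartheta|<c,\qquad|P|<c .
$$

Solve $P+\varepsilon F_h=0$ as $P=-\varepsilon G(a,\vartheta,\ell)$. Then $G=F_h|_{P=0}+O(\varepsilon)$ and $d\ell/d\sigma=1+O(\varepsilon)$. With $\ell$ as time, $(a,\vartheta)$ has the $2\pi$-periodic Hamiltonian $\varepsilon G$. Its period map $\Psi$ is exact symplectic.

In the variables $\big((a-a_*)/\varepsilon^{1/4},\vartheta\big)$, the Hamiltonian is $\varepsilon^{3/4}G$ on a fixed complex domain. Equation (7) therefore gives, on a smaller complex domain,

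$$
a_+=a+O(\varepsilon^{7/4}),\qquad \vartheta_+=\vartheta+2\pi\varepsilon\nabla\bar F_h(a)+O(\varepsilon^{3/2}).
$$

Now put $\xi=(a-a_*)/\varepsilon^{1/3}$. For bounded $\xi$, the map $\Psi$ reads

$$
\xi_+=\xi+O(\varepsilon^{17/12}),\qquad 
\vartheta_+=\vartheta+2\pi\varepsilon\nabla\bar F_h(a_*)+2\pi\varepsilon^{4/3}S\xi+O(\varepsilon^{3/2}).
$$

Let $N=\lfloor\varepsilon^{-4/3}/(2\pi)\rfloor$. Start with $\|\operatorname{Re}\xi\|_\infty<2$, and with $\operatorname{Im}\xi$ and $\operatorname{Im}\vartheta$ below a sufficiently small fixed constant. Since $\nabla\bar F_h(a_*)$ is real, induction shows that the first $N$ iterates stay in the complex domain. Summing the increments gives

$$
\Psi^N(\xi,\vartheta)=(\xi,\ \vartheta+\beta+S\xi)+O(\varepsilon^{1/12}),\qquad \beta=2\pi N\varepsilon\nabla\bar F_h(a_*).
$$

The KAM theorem applies uniformly to $\Psi^N$. Between consecutive returns under $\Psi^N$, the variable $\xi$ changes by $O(\varepsilon^{1/12})$. This gives the bound for all $\ell$. ∎

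**Theorem 2.** *For every $\boldsymbol\Phi\in\mathbb R^3$ and every $\Phi_4<0$, the corresponding level set contains a set of positive measure of trapped thrusting extremals. Along each of them, $E$ stays in a compact subset of $(-\infty,0)$, and*

$$
\frac12\int_0^tu^2\,dt=-\frac35\Phi_4\,t+O(1),\qquad \liminf_{t\to\infty}r=0. \tag{21}
$$

*After regularization and a change of time, these extremals are quasi-periodic modulo spatial rotations.*

*Proof.* For each $\varepsilon>0$, the scaling (4) carries the given level to one with $H=\varepsilon^2$. In Eq. (12) we then have

$$
h=1,\qquad m=\varepsilon^{1/4}\,|\boldsymbol\Phi|\,|\Phi_4|^{-5/8}.
$$

Take $a_*$ from (T1). If $m>0$, then $\cos\theta_i=m/(2j)\to0$. The Lemma applies for small $\varepsilon$ and gives regularized solutions that fill a set of positive measure in the level set.

Along these solutions $\lambda$ and all momenta are bounded, and $r\le2\rho^{-2}$. The integral of $\kappa$ over any $\sigma$-interval of length $2\pi$ is $2\pi+O(\varepsilon)$, so $t$ runs through all of $\mathbb R$.

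We next locate the collisions, where $A=B$. Let $m>0$ and, by symmetry, $\psi=0$. A collision requires $\mathbf n_1=\mathbf n_2=\mathbf n$. By Eq. (14),

$$
\mathbf n\cdot\mathbf k=0,\qquad \mathbf n\cdot\mathbf j=-\frac{P}{2j_1\sin\theta_1}.
$$

Since $P=O(\varepsilon)$, there are exactly two such unit vectors. Each determines $g_1$ and $g_2$ modulo $2\pi$, and $A=B$ then determines $\ell$. Modulo the periods, the collision set is thus a nonempty finite union of smooth graphs

$$
(g_1,g_2,\ell)=\mathbf c(j_1,j_2,P). \tag{22}
$$

It has dimension six, the free variables being $\lambda,D,j_1,j_2,P,\psi$.

For $m=0$, the collisions are $(g,\ell)=(0,0)$ and $(2\pi,\pi)$. They form a six-dimensional subset of the level set. In either case, the solutions through collisions fill a set of dimension at most seven. Removing this null set leaves trapped extremals. They are thrusting because $\Phi_4\ne0$. Since $\dot Y=D$ is bounded, Eq. (5) gives the cost formula.

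To prove $\liminf r=0$, fix one of the tori. Lift $\mathbf c$ to a bounded continuous $\mathbb R^3$-valued function on a compact box containing all the values of $(j_1,j_2,P)$ that occur. Parametrize the solutions on the torus by their initial angles $\vartheta'$ and by $\ell$, and fix $\vartheta_0'$.

For $\ell$ in a bounded interval, the differences $g_i-\vartheta_i'$ are continuous and bounded. The map

$$
(\vartheta_1',\vartheta_2',\ell)\mapsto\mathbf c(j_1,j_2,P)-(g_1-\vartheta_1',\ g_2-\vartheta_2',\ 0)
$$

therefore sends a suitable box into itself. By Brouwer's theorem it has a fixed point, which solves Eq. (22). The same argument works for $m=0$ with one angle fewer.

Some point of the torus thus leads to a collision. Every forward orbit of $\Psi^N$ on the torus returns arbitrarily close to that point, so $\liminf r=0$. Quasi-periodicity follows by suspending the translation on the torus. ∎

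The lengths $j_1$ and $j_2$ come from the hidden rotations of the Kepler problem. The Lemma shows that, on these trajectories, they stay within a relative distance $O(\varepsilon^{1/3})$ of their initial values for all time.

### 4.4 Collapsing Trajectories

**Theorem 3.** *For every $\boldsymbol\Phi\in\mathbb R^3$ and every $\Phi_4\in\mathbb R$, the corresponding level set contains a nonempty open set of extremals with the following behavior. Each is collision-free on a finite interval $[0,t_*)$ and makes infinitely many revolutions in it. Its osculating plane and eccentricity vector converge, with limiting eccentricity below one. As $t\uparrow t_*$,*

$$
\rho^{-2}\sim c_1(t_*-t)^4,\qquad \frac12\int_0^tu^2dt\sim c_2(t_*-t)^{-5}, \tag{23}
$$

*where $c_1,c_2>0$ depend on the extremal.*

*Proof.* Return to unscaled momenta. Where $D>0$, define

$$
\nu=\rho^{-5}D,\qquad s_1=\frac{|\mathbf J|}{D},\qquad s_2=\frac{|H|\rho^2}{D^2},\qquad \zeta=s_1+s_2+\sqrt\nu .
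$$

At a given point, translate $\lambda$ to zero and divide the momenta by the current value of $D$. The Hamiltonian (11) becomes $P+\nu F_{h'}$ with $|h'|=s_2$. The starting point has $\lambda=0$, $D=1$ and $|\mathbf J|=s_1$.

For small $\zeta$, Eqs. (7) and (15) give the following changes over a $\sigma$-interval of length $2\pi$, with absolute constants:

$$
\begin{aligned}
\lambda_+&=\lambda+2\pi\nu+O(\nu\zeta), & D_+&=D\,[1+5\pi\nu+O(\nu\zeta)],\\
\mathbf J_+&=\mathbf J+D\,O(\nu\zeta^2), & (x,y)_+&=(x,y)+O(\nu\zeta).
\end{aligned} \tag{24}
$$

Consequently,

$$
\begin{aligned}
\nu_+&=\nu\,[1-5\pi\nu+O(\nu\zeta)],\\ 
s_{1,+}&=s_1(1-5\pi\nu)+O(\nu\zeta^2),\\ 
s_{2,+}&=s_2\,[1-6\pi\nu+O(\nu\zeta)].
\end{aligned}
$$

Hence $\zeta_+\le\zeta(1-\frac52\pi\nu)+O(\nu\zeta^2)$. There is therefore an absolute constant $\zeta_*>0$ such that

$$
D>0,\ \ \zeta<\zeta_*\quad\Longrightarrow\quad D_+>0,\ \ \zeta_+\le(1-2\pi\nu)\zeta . \tag{25}
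$$

Start in this invariant region, and let the subscript $n$ denote values at $\sigma=2\pi n$. We have $1/\nu_{n+1}=1/\nu_n+5\pi+O(\zeta_n)$. For small $\zeta_*$ this gives $1/\nu_n\le1/\nu_0+6\pi n$, and Eq. (25) yields $\zeta_n=O(n^{-1/3})$. Substituting back,

$$
\nu_n=\frac1{5\pi n}+O(n^{-4/3}),\qquad \lambda_{n+1}-\lambda_n=\frac2{5n}+O(n^{-4/3}).
$$

Thus $\rho_n\sim cn^{2/5}$. By Eq. (9), $t_{n+1}-t_n\sim2\pi\rho_n^{-3}$. So $t_n$ has a finite limit $t_*$, and $t_*-t_n\sim cn^{-1/5}$.

The cost of the $n$-th revolution is $\frac12\int\rho^{-5}Q\,d\sigma\sim\pi\rho_n^5\nu_n^2$, which has a positive limit. These relations prove Eq. (23) for the regularized solution.

Summing Eq. (25) gives $\sum\nu_n\zeta_n\le\zeta_0/(2\pi)$. By Eq. (24), the values of $\mathbf n_1,\mathbf n_2$ at $\sigma=2\pi n$ converge and stay within $O(\zeta_0)$ of their initial values. Within each revolution they vary by $O(\nu_n)$.

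Suppose that the initial ellipse is not rectilinear and that $\zeta_0$ is small compared with $|\mathbf n_1-\mathbf n_2|$. Then $\mathbf n_1-\mathbf n_2$ stays away from zero. There is no collision before $t_*$, and Eq. (13) gives the limiting plane and eccentricity. All the conditions imposed are open.

Finally, these conditions can be met on every level. Fix $(x,y)$ with eccentricity in $(0,1)$. The three spatial rotations and the uncontrolled motion give four independent tangent vectors there. We can therefore fix $\mathbf J$ with the prescribed $\mathbf M$ and with $P=-1$. The zero level of Eq. (11) is then

$$
Q=2\rho^5+2H\kappa\rho^2 .
$$

For large $\rho$, this has a root $D\sim\sqrt{2/(1+x_0)}\,\rho^{5/2}$. Along this root, $\zeta\to0$ as $\rho\to\infty$. ∎

### 4.5 The Threshold at Small Thrust

Both behaviors occur on every level with $\Phi_4<0$. At small thrust they can be distinguished from the initial data.

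Let $\mathcal N$ be the eleven-dimensional manifold of data $(\mathbf r,\mathbf v,\mathbf w,\dot{\mathbf w})$ such that $(\mathbf r,\mathbf v)$ lies on a nonrectilinear Kepler ellipse and

$$
\mathbf v\cdot\dot{\mathbf w}+\mathbf r\cdot\mathbf w/r^3=0 .
$$

This is the condition $P=0$. The solution $\mathbf w(t)$ of the second equation in (1) along the ellipse is therefore periodic. Let $\langle w^2\rangle$ be the time average of $|\mathbf w|^2$.

For a point of $\mathcal N$ and $h\in\mathbb R$, start an extremal at $(\mathbf r,\mathbf v)$ with

$$
\mathbf u=\varepsilon\mathbf w,\qquad \dot{\mathbf u}=\varepsilon\dot{\mathbf w}+\varepsilon^2\,\frac{w^2/2-h}{v^2}\,\mathbf v . \tag{26}
$$

The last term makes $\Phi_4=-\varepsilon^2h$.

**Theorem 4.** *Let $\mathcal C\subset\mathcal N\times\mathbb R$ be compact.*

*(a) If $h>\frac12\langle w^2\rangle$ on $\mathcal C$, the twelve-dimensional measure of the points of $\mathcal C$ whose extremals are not trapped tends to zero as $\varepsilon\downarrow0$.*

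*(b) Suppose that, at every point of $\mathcal C$, $h<\frac12\langle w^2\rangle$ and $\mathbf w(t)$ is not a constant multiple of $\mathbf v(t)$. Then, for all sufficiently small $\varepsilon>0$, every extremal from $\mathcal C$ reaches the center in finite forward time.*

*Proof.* The definition of $Q$ and Eq. (9) give

$$
\bar F_h=\rho^{-3}\big(\tfrac12\langle w^2\rangle-h\big)\qquad\text{on }\mathcal N .
$$

(a) Here $h>0$ and $\bar F_h<0$. At almost every point, $\mathbf J_1$ and $\mathbf J_2$ are independent, $I>0$, and the Hessian is invertible by (T2).

Near such a point, $(h,\mathbf M,\psi,\ell,a,\vartheta)$ are coordinates on $\mathcal N\times\mathbb R$. Their values at the initial condition (26), in scaled momenta, converge in $C^1$ to these coordinates as $\varepsilon\to0$. It is therefore enough to estimate the measure in a small coordinate box.

For fixed $(h,\mathbf M,\psi,\ell)$, tile the range of $a$ by cubes of side $2\varepsilon^{1/3}$ and apply the Lemma to each cube. The exceptional measure in $(a,\vartheta)$ tends to zero. Collision solutions form a null set on each level, as in the proof of Theorem 2. Fubini's theorem and dominated convergence give the claim in the box. Finitely many boxes cover $\mathcal C$ up to arbitrarily small measure.

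(b) Here $\bar F_h>0$. The equality $\mathbf J=0$ would give $\mathbf w(t)=-D\mathbf v(t)/\rho^2$, so $\Gamma>0$ by Eq. (16). The averaged flow preserves $P=0$ and $\Gamma$, and hence keeps $|\mathbf J|\le\Gamma$.

The right side of Eq. (20) now has positive derivative in $\rho$. The averaged solution passes at most one turning point, after which $\rho\to\infty$ and $D\sim\sqrt{2\bar F_h}\,\rho^{5/2}$. At some finite averaged time, therefore, $D>0$ and $s_1+s_2<\zeta_*/2$.

The ratios $s_1$ and $s_2$ are unaffected by the scaling with $\varepsilon$, whereas $\nu=O(\varepsilon)$. By averaging, the regularized solution enters the region in Eq. (25) when $\varepsilon$ is small. This holds uniformly on $\mathcal C$ by compactness. The extremal either collapses as in Eq. (23) or meets the center earlier. ∎

The dividing value $-\Phi_4=\frac12\varepsilon^2\langle w^2\rangle$ is the Hamiltonian of the averaged transfer problem with free orbital phase [4, 5]. The classical averaged transfers thus lie on the threshold between the two cases.

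## 5 Closed-Form Demonstration

One of the displaced circular orbits of the kind studied by McInnes [17] solves Eq. (1) and provides a check on the signs and constants. Let $\mathbf q=(\cos\sqrt2t,\sin\sqrt2t,0)$ and

$$
\mathbf r=\frac{\mathbf q+\sqrt2\,\mathbf k}{\sqrt3},\qquad \mathbf u=\frac{-\mathbf q+\sqrt2\,\mathbf k}{\sqrt3}.
$$

Then $r=u=1$, $\mathbf r\cdot\mathbf u=\frac13$, $\ddot{\mathbf r}=\mathbf u-\mathbf r$ and $\ddot{\mathbf u}=\mathbf r-\mathbf u$. Both equations in (1) hold, and

$$
\boldsymbol\Phi=-\frac{2\sqrt2}{3}\,\mathbf k,\qquad \Phi_4=-\frac56 .
$$

The sign agrees with Theorem 1. The cost accumulates at the rate $\frac12=-\frac35\Phi_4$, as in Eq. (21). The example also shows that the close approaches in Theorem 2 are not shared by every trapped extremal.

## 6 Conclusion

For minimum-energy extremals about a point mass, the energy-type quantity keeps part of its Keplerian meaning. Bounded thrusting motion is possible exactly when $\Phi_4<0$, and it then has positive measure for every value of $\boldsymbol\Phi$. The angular-momentum-type quantity gives no protection against a fall, since an open set on every level collapses according to the same fourth-power law. For the small-thrust data of Eq. (26), the sign of $\Phi_4+\frac12\varepsilon^2\langle w^2\rangle$ separates the two behaviors in the sense of Theorem 4.

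The arguments leave open whether a set of positive measure of thrusting extremals can remain forever in a spherical shell away from the center.

## Appendix: The Averaged Hamiltonian

This appendix proves Eqs. (15) and (16). Since $Q$ does not depend on $\lambda$, take $\rho=1$. By continuity, it suffices to treat eccentricities $e=\sin\varphi\in(0,1)$. Put $\eta=\cos\varphi$.

Use a frame with $\mathbf e_1$ toward periapsis and $\mathbf e_3$ along the orbital angular momentum. Then

$$
\mathbf r=(\cos\sigma-e,\ \eta\sin\sigma,\ 0),\qquad r=1-e\cos\sigma,\qquad \mathbf v=(-\sin\sigma,\ \eta\cos\sigma,\ 0)/r .
$$

Let $\alpha_1,\alpha_2,\alpha_3$ be the infinitesimal rotations of this frame about its axes, and let $M_k=\mathbf M\cdot\mathbf e_k$. When $P=0$, the costate is $D\,d\lambda+p_\varphi d\varphi+\sum M_k\alpha_k$. Its coefficients are constant along the flow of $P$.

Put $\mathbf r^\perp=\mathbf e_3\times\mathbf r$. Varying $\mathbf v$ in $E$, in $\mathbf r\times\mathbf v$ and in the eccentricity vector gives

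$$
\delta\lambda=-\mathbf v\cdot\delta\mathbf v,\qquad e\,\delta\varphi=(\eta\mathbf v-\mathbf r^\perp)\cdot\delta\mathbf v,
$$

$$
\eta\alpha_1=r_1\delta v_3,\qquad\eta\alpha_2=r_2\delta v_3,\qquad e\alpha_3=-(\eta\mathbf e_1+v_1\mathbf r^\perp)\cdot\delta\mathbf v .
$$

Therefore

$$
\mathbf u=-D\mathbf v+\frac{p_\varphi}{e}(\eta\mathbf v-\mathbf r^\perp)-\frac{M_3}{e}(\eta\mathbf e_1+v_1\mathbf r^\perp)+\frac{M_1r_1+M_2r_2}{\eta}\,\mathbf e_3 .
$$

The average $\bar Q$ equals $\langle u^2\rangle$, where $\langle\cdot\rangle$ has weight $r\,d\sigma/(2\pi)$. We have $\mathbf v\cdot\mathbf r^\perp=\eta$ and

$$
\langle v^2\rangle=1,\quad\langle r_1^2\rangle=\frac{1+4e^2}2,\quad\langle r_2^2\rangle=\frac{\eta^2}2,\quad\langle v_1r_2\rangle=-\frac\eta2,\quad\langle v_1^2r^2\rangle=\frac12 .
$$

The coefficient of $Dp_\varphi$ vanishes because $\langle\mathbf v\cdot(\eta\mathbf v-\mathbf r^\perp)\rangle=0$. Every other cross term vanishes identically or is odd in $\sigma$. Hence

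$$
\begin{aligned}
\bar Q&=D^2+\frac52p_\varphi^2+\frac{1+4e^2}{2\eta^2}M_1^2+\frac12M_2^2+\frac{5-4e^2}{2e^2}M_3^2\\
&=D^2+\frac52\Big(p_\varphi^2+\frac{M_1^2}{\eta^2}+M_2^2+\frac{M_3^2}{e^2}\Big)-2m^2 .
\end{aligned} \tag{27}
$$

By Eq. (13), $\mathbf n_{1,2}=-e\mathbf e_1\pm\eta\mathbf e_3$, so

$$
|d\mathbf n_1|^2+|d\mathbf n_2|^2=2\big(d\varphi^2+\eta^2\alpha_1^2+\alpha_2^2+e^2\alpha_3^2\big).
$$

The rotations of Section 3.2 act by $\delta\mathbf n_i=\boldsymbol\omega_i\times\mathbf n_i$. On $P=0$, the quadratic form dual to this metric is therefore $j_1^2+j_2^2$. The parenthesis in Eq. (27) equals $2(j_1^2+j_2^2)$, which proves Eq. (16).

It remains to show that $\bar Q$ has no term linear in $D$ when $P\neq0$. Such a term vanishes on $P=0$ by Eq. (27), so it has the form $k\,DP$ for a function $k$ on $V$. Invariance under spatial rotations and under the flow of $P$ makes $k$ a function of $e$ alone.

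The time reversal $(\mathbf r,\mathbf v,\mathbf u,\dot{\mathbf u})\mapsto(\mathbf r,-\mathbf v,\mathbf u,-\dot{\mathbf u})$ preserves $e$, $P$ and $Q$, and it reverses the flow of $P$. It therefore preserves $\bar Q$. It sends $D$ to $-D$ and acts on $\mathbf J$ independently of $D$. Hence $k=0$, which proves Eq. (15).
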